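# Mechanism Design for Truthful Information Sharing in Gaussian Oligopoly: An Informed Platform Loses Exactly One Market in the Large-Demand Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that pools competitors' demand forecasts can rarely check them, and every firm would like its rivals to be misinformed. We study $n$ symmetric firms that compete in $K$ markets with linear demand, unconstrained actions, and independent, identically distributed Gaussian shocks. The platform has a noisy signal of its own and keeps participation confidential. It cannot verify reports or make payments, but its mechanism is otherwise arbitrary. We determine the set of attainable aggregate payoffs in the limit of large demand intercepts. It is the set available to a platform that verifies every report in $K-1$ markets and receives no reports in the remaining one. In a single market, soliciting reports is therefore asymptotically worthless. In $K$ Cournot markets, the best mechanism recovers a limiting share of exactly $(K-1)/K$ of the welfare gain from verifiable reports. The upper bound covers every mechanism and every finite-variance equilibrium. The matching construction is an exact equilibrium with voluntary participation, and it works for any informative platform signal, however weak. Its main device is privacy noise whose distribution depends on the reports, which lets the platform impose fines without money.

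## 1. Introduction

Platforms and trade associations collect demand signals from competing suppliers and return a pooled forecast. The theory of such arrangements mostly asks whether firms will join, and assumes that a firm that joins hands over its true signal. Liu and Rahimian (2026) show under this assumption that privacy noise and a platform-owned signal can jointly induce participation. A forecast, however, is hard to audit. A Cournot firm that understates demand lowers its rivals' output and can then correct the pooled forecast for its own lie.

This paper asks how much information a platform can pool when it can neither verify reports nor pay for them. We keep the linear-Gaussian environment, with actions unrestricted in sign, and let the same firms meet in $K\ge1$ statistically identical, independent markets. Messages may be nonlinear, random and personalized. A firm may lie, ignore the platform's advice, do both, or abstain without its rivals observing this. We solve the problem in the limit in which expected demand is large relative to uncertainty. This is also the regime that justifies ignoring nonnegativity constraints in Gaussian oligopoly models.

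There are three main results. First, truthful pooling fails in a single market. Without a platform signal, every finite-variance equilibrium of every mechanism approaches the no-sharing outcome as demand grows, for any number of firms and any signal precision. With a platform signal, reports add nothing in the limit to what that signal achieves alone.

Second, with several markets and an informative platform signal, this failure is confined to one direction. Information about the overall level of demand cannot be pooled, but information about how demand differs across markets can be pooled almost completely. The attainable payoff set converges to that of verifiable reports in $K-1$ markets and no reports in one. This holds for both quantity and price competition.

Finally, we compute the limiting optimal surplus under Cournot competition. The platform obtains the share $(K-1)/K$ of the gain that verifiable reports would bring: nothing with one market, half with two, and nine tenths with ten.

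The construction gives privacy noise and platform information a new joint role. The platform occasionally releases a noisy version of its own signal and skews the noise when the reports look inconsistent. Rivals respond to the release, which hurts a liar. On the equilibrium path the skew changes no firm's best response, so nobody has to be persuaded to punish.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the characterization, Section 5 treats welfare, and Section 6 concludes. All proofs are in the appendix.

## 2. Literature Review

The paper draws on three lines of research.

The first is information sharing with verifiable signals (Vives 1984, Gal-Or 1985, Kirby 1988, Raith 1996). Our environment comes from Liu and Rahimian (2026), who add a platform signal and Gaussian privacy noise to Kirby's reciprocal exchange. Our benchmarks use the familiar reduction of linear-quadratic information design to covariance matrices (Bergemann and Morris 2013, Miyashita and Ui 2023). These papers do not impose truthful reporting.

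The second is communication of unverifiable information among competitors. Ziv (1993) identified the truth-telling problem. Goltsman and Pavlov (2014) showed that a mediator can sometimes transmit information between Cournot duopolists with private costs. Two recent papers are closest to ours. Bonatti, Dahleh and Horel (2026) show that a Gaussian mechanism without transfers cannot correlate a player's type with its rivals' actions. Dai and Merotto (2026) characterize when an uninformed mediator can transmit any information under strategic complements. They find that higher demand can eliminate communication, and that elicitation is strictly costly whenever sharing is valuable. Both papers have independent, one-dimensional, private-value types. We treat correlated signals of common demand, allow all mechanisms, and find the whole limiting set of aggregate payoffs in any number of markets.

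The third supplies ideas that we use. A biased sender may credibly make comparisons, or speak in directions orthogonal to its bias (Battaglini 2002, Chakraborty and Harbaugh 2007, Levy and Razin 2007). Corrao and Dai (2023) derive a zero-covariance condition for mediation with a state-independent sender, and our identity (4) is of this kind. Orthogonality alone is insufficient here, because a firm also wants to distort comparisons, steering rivals away from the markets it believes are best. We remove this motive with scores in the spirit of Crémer and McLean (1988) and Miller, Resnick and Zeckhauser (2005). Dorner et al. (2023) replace such payments by extra noise sent to a suspected liar. Our noise instead moves the liar's rivals, who must remain willing to respond to it. Jackson and Sonnenschein (2007) relax incentive constraints by linking many decisions, whereas our number of markets is fixed.

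## 3. The Credibility Dilemma in Competitive and Uncertain Markets

There are $n\ge2$ firms and $K\ge1$ markets. Firm $i$ chooses $q_i\in\mathbb R^K$ and earns
$$\pi_i=q_i\cdot(a+\theta-q_i-\gamma Q_{-i}),\qquad Q_{-i}=\sum_{j\ne i}q_j .$$
The vector $a\ne0$ lists the demand intercepts. We assume $\gamma\ne0$ and $-2/(n-1)<\gamma<2$, and write
$$A=|a|,\qquad N=2+\gamma(n-1)>0 .$$
The case $K=1$, $\gamma=1$ is the Cournot market of Liu and Rahimian. As in their equilibrium calculations, we do not impose nonnegativity. Values $0<\gamma<1$ describe differentiated products. For $\gamma<0$, reading $q_i$ as prices gives Bertrand competition.

The demand shock is $\theta\sim\mathcal N(0,uI_K)$. Firm $i$ observes $s_i=\theta+\varepsilon_i$ with $\varepsilon_i\sim\mathcal N(0,\tau I_K)$. The platform observes $s_p=\theta+\varepsilon_p$ with $\varepsilon_p\sim\mathcal N(0,\tau_pI_K)$. All shocks are independent and $u,\tau,\tau_p>0$. We write $\tau_p=\infty$ when the platform has no signal.

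### 3.1 Information Sharing Platform and Reporting Decisions

The platform first commits to a mechanism. Each firm then observes its signal and privately sends a report or abstains. The platform sends each participant a private message, drawn from any joint distribution that depends on the reports and on $s_p$. Finally, the firms choose their actions. There are no payments, and rivals learn of an abstention only if the platform tells them.

An *equilibrium* is a Bayesian Nash equilibrium of this game with $\mathbb E|q_i|^2<\infty$ for all $i$. It need not be symmetric or truthful.

### 3.2 Equilibrium Structure and Benchmark Regimes

Put $x_i=q_i-a/N$, $X=\sum_ix_i$ and $X_{-i}=X-x_i$. Firm $i$'s marginal profit is
$$e_i=\theta-2x_i-\gamma X_{-i}.$$
Adding $d$ to $q_i$ changes profit by $d\cdot e_i-|d|^2$. Given final information $\mathcal I_i$, the largest gain from changing the action is therefore
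$$\tfrac14\big|\mathbb E[e_i\mid\mathcal I_i]\big|^2. \tag{1}$$
Every equilibrium thus satisfies *obedience*, $\mathbb E[e_i\mid\mathcal I_i]=0$. It follows that $\mathbb Ex_i=0$ and $\mathbb E\pi_i=A^2/N^2+\mathbb E|x_i|^2$. We summarize an outcome by its *payoff pair*
$$w=(w_1,w_2)=\Big(\sum_i\mathbb E|x_i|^2,\ \mathbb E|X|^2\Big).$$

Without communication the equilibrium is $x_i^0=\alpha_0s_i$, where $\alpha_0=u/(Nu+2\tau)$. We write $e_i^0$ for the associated marginal profit.

The other two benchmarks concern a single market. A *linear rule* has the form
$$x_i=\alpha s_i+\beta\sum_{j\ne i}s_j+\kappa s_p+\eta_i, \tag{2}$$
where $\eta$ is a centered exchangeable Gaussian vector independent of the shock and signals. The rule is *obedient* if $\mathbb E[e_is_i]=\mathbb E[e_ix_i]=0$, and *report-free* if $\beta=0$. Define

- $\mathcal V$, the set of payoff pairs of obedient linear rules;
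- $\mathcal R$, the set of payoff pairs of obedient report-free linear rules.

A platform that observes all signals implements an obedient rule by sending $x_i$ to firm $i$. A platform with no reports implements an obedient report-free rule by sending $\kappa s_p+\eta_i$. By Lemma A.1, neither platform can attain any other payoff pair, and both sets are compact and convex. Thus $\mathcal V$ is the *verifiable* benchmark and $\mathcal R$ the *report-free* benchmark.

### 3.3 Platform Objective

Let $\mathcal E(a)$ be the set of payoff pairs of all equilibria of all mechanisms. Industry profit is $nA^2/N^2+w_1$. For $\gamma=1$, consumer surplus is $n^2A^2/(2N^2)+w_2/2$, and expected total surplus is
$$TS=\frac{n(n+2)}{2(n+1)^2}A^2+w_1+\frac{w_2}2. \tag{3}$$
A description of $\mathcal E(a)$ therefore solves the platform's problem for every weighting of firms and consumers.

## 4. Truthful Mechanism Design for Information Sharing

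### 4.1 A Single-Market Information-Sharing Model

We start with one market and no external signal.

**Proposition 4.1 (Sharing Vanishes in One Market Without External Signals).** *Let $K=1$ and $\tau_p=\infty$. There is a constant $C$, depending only on $n,\gamma,u,\tau$, such that every equilibrium of every mechanism satisfies*
$$\sum_i\mathbb E(x_i-\alpha_0s_i)^2\le C/A .$$

The proof, in Appendix A.2, uses a single deviation: a firm behaves throughout as if its signal were shifted by a constant. For $a>0$, the first-order condition is
$$\frac{\gamma A}{N}\,\mathbb E[X_{-i}\varepsilon_i]=\mathbb E\big[x_i(\theta-x_i-\gamma X_{-i})\varepsilon_i\big]. \tag{4}$$
The left side measures the gain from moving rivals, and it scales with demand. The right side collects everything the platform can do in response, including withholding information from suspected liars. Obedience bounds it independently of $A$, even for mechanisms that use enormous punishments on rare events.

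For a jointly Gaussian outcome the right side is an odd moment and vanishes. Hence, at any $a>0$, truthful reporting fails in a Gaussian mechanism whose pooled forecast moves rivals' output. This includes the sharing equilibria of Liu and Rahimian once their reports are unverifiable.

### 4.2 A $K$-Market Information-Sharing Model

Choose an orthonormal basis of $\mathbb R^K$ whose first vector is $a/A$. We call the first coordinate the *level* and the other $K-1$ coordinates *contrasts*. With equal intercepts, the level is proportional to average demand, and the contrasts describe deviations from that average. The change of basis preserves profits and distributions. In the new basis the level has intercept $A$ and each contrast has intercept zero.

**Theorem 4.2 (Unverifiable Reports Cost Exactly One Market).** *Fix $n,K,\gamma,u,\tau$ and $\tau_p<\infty$.*

1. *There is a constant $C$ such that, for every $a\neq0$, every point of $\mathcal E(a)$ lies within distance $C/A$ of $\mathcal R+(K-1)\mathcal V$.*
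2. *Choose an obedient report-free linear rule for the level, an obedient linear rule for the contrasts, and $\varepsilon>0$. For all sufficiently large $A$, some mechanism has an equilibrium in which every type of every firm participates and reports its contrasts truthfully. Its outcome agrees with the chosen rules with probability at least $1-\varepsilon$, and its payoff pair is within $\varepsilon$ of theirs.*

*Consequently, in Hausdorff distance,*
$$\mathcal E(a)\longrightarrow\mathcal R+(K-1)\mathcal V\qquad\text{as }A\to\infty .$$

The proof is in Appendices A.3 and A.4. The equilibrium in part 2 is exact: no type gains from any combination of lying and disobeying, and every false report is strictly worse than the truth. The mechanism has three ingredients.

*Truncated pooling.* The platform usually applies the chosen rule to each contrast, but declines to do so when the data fall outside a large ellipsoid. This bounds the gain from lying. Because the ellipsoid matches the covariance of the data, linear strategies remain best responses whether or not the platform pools.

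*A score that is safe to leak.* The platform computes a bounded score from the reports and its own signal. Its expectation is zero for a truthful firm, and a lie raises that expectation by more than the lie is worth. The score is also uncorrelated with each firm's no-sharing marginal profit, conditional on that firm's signal. This is why leaking it through the noise does not change anyone's action.

*Noise as a fine.* With small probability the platform pools nothing and releases only a noisy version of its level signal, with the noise skewed in proportion to the score. A shift of order $1/A$ in rivals' actions costs a firm an amount of order one. That cost depends on the firm's private level signal, and for extreme signals it has the wrong sign. Mixing two noise variances cancels this dependence exactly, so every type pays the expected score as though it were money.

## 5. Welfare Effects and Platform Choice

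We now specialize to homogeneous Cournot competition. Let $W_{\mathcal V}$ and $W_{\mathcal R}$ be the maxima of $w_1+w_2/2$ over $\mathcal V$ and $\mathcal R$.

**Proposition 5.1 (Optimal Surplus with Unverifiable Reports).** *Let $\gamma=1$ and $\tau_p<\infty$. As $A\to\infty$, the supremum of total surplus over all mechanisms and equilibria is*
$$\frac{n(n+2)}{2(n+1)^2}A^2+W_{\mathcal R}+(K-1)W_{\mathcal V}+o(1).$$
*Here $W_{\mathcal R}<W_{\mathcal V}$, and*
$$W_{\mathcal V}=\frac{n(n+2)}{2(n+1)^2}\Big[u-\Big(\frac1u+\frac n\tau+\frac1{\tau_p}\Big)^{-1}\Big],$$
$$W_{\mathcal R}=\frac u2-\frac12\min_{0\le\kappa\le\bar\kappa}\big[(1-n\alpha-n\kappa)^2u+n\alpha^2\tau+n^2\kappa^2\tau_p\big],$$
*where $\alpha=\alpha_0(1-(n+1)\kappa)$ and $\bar\kappa=2\tau\alpha_0/[(n+1)(\tau_p+2\tau\alpha_0)]$.*

The proof is in Appendix A.5. Above the deterministic term, a platform with no reports obtains $KW_{\mathcal R}$, and one that verifies all reports obtains $KW_{\mathcal V}$. Unverifiable reports close the share $(K-1)/K$ of this gap in the limit, whatever the number of firms and the signal precisions.

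With equal intercepts the design is simple to describe. Firms are asked only how each market compares with the average. With high probability, the platform publishes the pooled forecast of those comparisons and bases its advice about average demand on its own data.

## 6. Conclusion

When demand is large, truthful reporting imposes one restriction on an informed platform: it cannot pool information in the direction of expected output. Up to a vanishing loss, everything else that verification would achieve can be achieved without verification or money. The platform's signal and its privacy noise together supply the means of enforcement.

Several questions remain. The characterization is asymptotic, and we do not estimate how large demand must be for the construction to apply. We do not claim that the truthful equilibrium is unique. The construction uses $\tau_p<\infty$, and we do not know whether an uninformed platform can match it when $K\ge2$. It also uses confidential participation. If exits are publicly observed, as in Liu and Rahimian, the upper bound and its proof are unchanged, but an additional participation constraint may bind. Nonnegativity constraints, asymmetric firms and correlated markets are outside our analysis.

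## Appendix A. Proofs of Main Results

We work in the basis of Section 4.2. Superscripts denote coordinates and are dropped when one coordinate is fixed. In one coordinate, put
$$z=(s_1,\dots,s_n,s_p),\qquad \rho=\frac u{u+\tau},\qquad Y=\mathbb E[\theta\mid z]=y\sum_js_j+y_ps_p .$$
If $\tau_p<\infty$ then $y_p>0$. Otherwise $s_p$ is omitted. The vector of marginal profits is $e=\theta\mathbf 1-Hx$, where $H=(2-\gamma)I+\gamma\mathbf 1\mathbf 1^\top$ has smallest eigenvalue $\lambda=\min\{2-\gamma,N\}>0$. Constants $C,c>0$ may change from line to line. They never depend on $a$, on a firm's type or on its report.

### A.1 Preliminary lemmas

**Lemma A.1 (Reduction to linear rules).**

(a) *Consider a square-integrable obedient outcome generated from the signals and independent randomization. In each coordinate, its payoff pair is that of an obedient linear rule with*
$$\beta=\frac{1}{n(n-1)\tau}\sum_i\mathbb E[X_{-i}\varepsilon_i].$$

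(b) *The sets $\mathcal V$ and $\mathcal R$ are compact and convex. If $\tau_p<\infty$, the payoff pair of every obedient linear rule is within $C|\beta|$ of $\mathcal R$.*

*Proof.* (a) Write $x_i=\sum_jB_{ij}s_j+\kappa_is_p+\eta_i$ with $\eta$ uncorrelated with $z$. The residual $\theta-Y$ is independent of all signals and randomization, so $\eta$ is also uncorrelated with $\theta$. Therefore
$$\mathbb E[X_{-j}\varepsilon_j]=\tau\sum_{i\ne j}B_{ij}. \tag{5}$$
Obedience gives $\mathbb E[e_is_i]=\mathbb E[e_ix_i]=0$. These conditions and the payoff pair are linear in the covariance matrix of $(\theta,z,x)$. They are preserved when that matrix is averaged over all relabelings of the firms. The Gaussian vector with the averaged covariance is an obedient linear rule, and its $\beta$ is the average off-diagonal entry of $B$. In particular, $\beta=0$ for a platform that receives no reports, because $X_{-i}$ is then independent of $\varepsilon_i$.

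(b) The covariance matrices of obedient linear rules are defined by positive semidefiniteness and linear equations, so they form a closed convex set. It is bounded because $\lambda\,\mathbb E|x|^2\le\mathbb E[x^\top Hx]=\mathbb E[\theta X]$. Both $w$ and $\beta$ are linear on this set, which proves the first claim.

Given $(\beta,\kappa)$, the condition $\mathbb E[e_is_i]=0$ determines $\alpha$ as an affine function. Let $\hat x,\hat e$ denote the rule and its marginal profits with $\eta$ removed. The remaining condition reads
$$\mathbb E[\hat x_i\hat e_i]=\mathbb E[\eta_i(H\eta)_i].$$
The right side is nonnegative, and independent noise gives it any nonnegative value. When $\beta=0$,
$$\alpha=\alpha_0(1-N\kappa),\qquad \mathbb E[\hat x_i\hat e_i]=\kappa\,\mathbb E[(s_p-s_i)\hat e_i]=\kappa(2\tau\alpha-N\tau_p\kappa). \tag{6}$$
This is positive for small $\kappa>0$. By continuity, there are obedient rules with $\beta=\beta_0$ and $\beta=-\beta_0$ for some $\beta_0>0$. Given any obedient rule, mix its covariance matrix with that of the rule of opposite sign, putting weight $|\beta|/(|\beta|+\beta_0)$ on the latter. The mixture is report-free, and the payoff pair moves by at most $\operatorname{diam}(\mathcal V)|\beta|/\beta_0$. ∎

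**Lemma A.2 (Obedience controls tails).** *There are $\nu>0$ and $C$ such that $\mathbb E|x_i|^{2+\nu}\le C$ in every equilibrium of every mechanism.*

*Proof.* Fix a coordinate. Let $x_*=\max_i|x_i|$ and $\bar h=2+|\gamma|(n-1)$, so that $|(Hx)_i|\le\bar hx_*$. Put $\nu=\lambda/(2n\bar h)$. For $M>0$, define $v_i=\min\{|x_i|,M\}^\nu$ and $v_*=\max_iv_i$.

If $|x_i|=tx_*$ with $0<t\le1$, then $v_i\ge t^\nu v_*$ and $t(1-t^\nu)\le\nu t\log(1/t)\le\nu$. Hence $(v_*-v_i)|x_i|\le\nu v_*x_*$, and
$$\sum_iv_ix_i(Hx)_i\ \ge\ v_*\,x^\top Hx-n\nu\bar h\,v_*x_*^2\ \ge\ \tfrac\lambda2v_*x_*^2 .$$
Firm $i$ knows the square-integrable variable $v_ix_i$, so $\mathbb E[v_ix_ie_i]=0$. Summing over $i$ gives
$$\tfrac\lambda2\,\mathbb E[v_*x_*^2]\le n\,\mathbb E[|\theta|v_*x_*].$$
Let $D=4n/\lambda$. Distinguishing whether $x_*>D|\theta|$, we have
$$n|\theta|v_*x_*\le\tfrac\lambda4v_*x_*^2+nD^{1+\nu}|\theta|^{2+\nu}.$$
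Thus $\mathbb E[v_*x_*^2]\le D^{2+\nu}\mathbb E|\theta|^{2+\nu}$. Let $M\to\infty$. ∎

**Lemma A.3 (The level cannot be pooled).** *In every equilibrium of every mechanism, $|\mathbb E[X^1_{-i}\varepsilon^1_i]|\le C/A$.*

*Proof.* Let firm $i$ act at every stage as though its level signal were $s_i^1+\delta$. This shifts the mean of $\varepsilon_i^1$ by $\delta$ and leaves the random map from signals to actions unchanged. Its expected profit is therefore $\mathbb E[\pi_i\Lambda_\delta]$, where the expectation is under the equilibrium law and
$$\Lambda_\delta=\exp\big(\delta\varepsilon_i^1/\tau-\delta^2/(2\tau)\big).$$
By Lemma A.2, $\pi_i\in L^{1+\nu/2}$. The map $\delta\mapsto\Lambda_\delta$ is differentiable in $L^r$ for every finite $r$. Expected profit is thus differentiable and maximal at $\delta=0$, so $\mathbb E[\pi_i\varepsilon_i^1]=0$. Substituting
$$\pi_i=\frac{A^2}{N^2}+\frac AN(\theta^1-\gamma X_{-i}^1)+x_i\cdot(\theta-x_i-\gamma X_{-i})$$
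gives
$$\frac{\gamma A}N\,\mathbb E[X^1_{-i}\varepsilon^1_i]=\mathbb E\big[x_i\cdot(\theta-x_i-\gamma X_{-i})\,\varepsilon_i^1\big].$$
The right side is bounded by Lemma A.2 and Hölder's inequality. ∎

### A.2 Proposition 4.1: Sharing vanishes in one market

Let $d=x-x^0$, so that $e=e^0-Hd$. Obedience of the two outcomes gives $\mathbb E[d_ie_i]=0$ and $\mathbb E[s_ie_i^0]=0$. For $j\ne i$,
$$\mathbb E[s_je_i^0]=\mathbb E[(\varepsilon_j-\varepsilon_i)e_i^0]=(2-\gamma)\alpha_0\tau .$$
Using the projection in Lemma A.1(a) and equation (5),
$$\lambda\,\mathbb E|d|^2\le\mathbb E[d^\top Hd]=\sum_i\mathbb E[x_ie_i^0]=(2-\gamma)\alpha_0\sum_j\mathbb E[X_{-j}\varepsilon_j].$$
Lemma A.3 bounds the last expression by $C/A$. ∎

### A.3 Theorem 4.2, part 1: The upper bound

An equilibrium's payoff pair is the sum of its pairs in the $K$ coordinates. By Lemma A.1(a), each contrast contributes a point of the convex set $\mathcal V$. By Lemmas A.1(a) and A.3, the level contributes the pair of an obedient rule with $|\beta|\le C/A$. Lemma A.1(b) places that pair within $C/A$ of $\mathcal R$. ∎

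### A.4 Theorem 4.2, part 2: The mechanism

For $K=1$ the report-free rule is implemented directly, so assume $K\ge2$. Fix $p\in(0,1/4)$. Constants in this subsection may also depend on $p$ and on the chosen rules.

Firms report their contrasts. A missing report is replaced by zero, and the abstaining firm receives no message. After collecting the reports, the platform independently draws and announces a mode. The *sharing mode* has probability $1-2p$, and each of two *audit modes* has probability $p$. For each mode we prescribe actions as functions of a firm's true signal and its messages.

Fix a firm $i$, and suppose the other firms report truthfully and take the prescribed actions. In one contrast, let $s$ be firm $i$'s signal, $r$ its report, and $\delta=r-s$. Write $\mathbb E_{r,s}$ for expectation given $r$ and $s$, and put
$$[\delta]=\min\{\delta^2,1\}.$$

#### The sharing mode

In the level, the platform implements the report-free rule. Actions there are optimal after any report, and profit there does not depend on the report.

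The contrasts are treated independently. In each, write the chosen rule's noise as $\eta=\operatorname{Cov}(\eta)^{1/2}\zeta$ with $\zeta\sim\mathcal N(0,I_n)$. Let $Z=(z,\zeta)$, with nonsingular covariance $\Sigma$. Take a smooth $\chi_0:\mathbb R\to[0,1-p]$ that has compact support and equals $1-p$ on $[0,1/p]$, and set
$$\chi(Z)=\chi_0(Z^\top\Sigma^{-1}Z).$$
The platform evaluates $\chi$ and rule (2) at the reports. With probability $\chi$ it announces "pool" and sends each firm its action under (2), which is the prescribed action. Otherwise it announces "no pool", and firm $j$'s prescribed action is $\alpha_0s_j$.

Let $W$ collect the entries of $Z$ other than $s_i$, and let $\varphi(W\mid s)$ be its conditional density. We use the following fact.

**(S)** If $g$ is smooth with compact support and $P$ is a polynomial, then $\int g(r,W)P(r,s,W)\varphi(W\mid s)\,dW$ is smooth in $(r,s)$, and it and all its derivatives are bounded.

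Indeed, $s_p$ has conditional mean $\rho s$. On the support of $g$, the density and its derivatives therefore decay at a Gaussian rate in $s$. The same holds with $\zeta$ omitted from $W$.

The next lemma rests on the linearity of regressions under elliptical distributions (Cambanis, Huang and Simons 1981). We prove the form we need.

**Lemma A.4 (Truncated pooling).** *In one contrast of the sharing mode, the prescribed actions give firm $i$ expected profit $\alpha_0^2s^2+F(r,s)$. The function $F$ is the same for all firms and is bounded with bounded derivatives. The function $f(s)=\partial_rF(r,s)|_{r=s}$ is smooth, odd and compactly supported. Departing from the prescribed actions gains at most $C[\delta]$.*

*Proof.* Expected no-sharing profit is $\alpha_0^2s^2$. Conditional on $(s,W)$, the difference in expected profit between pooling and not pooling is a homogeneous quadratic polynomial $P(r,s,W)$. Thus
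$$F(r,s)=\int\chi(r,W)P(r,s,W)\varphi(W\mid s)\,dW .$$
Fact (S) applies, $F$ vanishes for large $|r|$, and $F(-r,-s)=F(r,s)$. With exchangeability, this proves the claims about $F$ and $f$.

For the last claim, first let $s=r$. Write $W=\mathbb E[W\mid s_i=r]+\Gamma V$ with $\Gamma$ invertible and $V$ standard normal. Then
$$Z^\top\Sigma^{-1}Z=\frac{r^2}{u+\tau}+|V|^2 .$$
Let $\bar e(r,W)=\mathbb E[e_i\mid Z]$ under the chosen rule. Since $\mathbb E[e_is_i]=0$, we have $\bar e=d\cdot V$ for some vector $d$. Also, $x_i$ is a multiple of $r$ plus $b\cdot V$, where $b\cdot d=\mathbb E[e_ix_i]=0$. If $d\neq0$, reflecting $V$ in the hyperplane $d^\perp$ preserves its law, $\chi$ and $x_i$, and reverses the sign of $\bar e$. In all cases, therefore,
$$\mathbb E_{r,r}[e_i\mid\text{pool},x_i]=0. \tag{7}$$
The same reflection argument applied to $e_i^0$ gives $\mathbb E_{r,r}[\chi e_i^0]=0$.

Now let $s$ be arbitrary. "No pool" has probability at least $p$, and conditional on it the expected marginal profit is
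$$-\,\mathbb E_{r,s}[\chi e_i^0]\big/\mathbb E_{r,s}[1-\chi].$$
By (S) the numerator is bounded and Lipschitz, and it vanishes at $\delta=0$. By (1), the gain on this branch is at most $C[\delta]$.

After "pool", expected marginal profit given $(s,W)$ is $\bar e(r,W)-y\delta$. By (1) and Jensen's inequality, the gain on this branch is at most $\frac14\mathbb E_{r,s}[\chi\cdot(\bar e-y\delta)^2]$. This is bounded by (S), which suffices for $|\delta|>1$.

For $|\delta|\le1$, the variables $r,s,W$ are bounded on the support of $\chi$. On that support $\bar e$ is bounded, and the ratio $\varphi(W\mid s)/\varphi(W\mid r)$ is bounded away from zero and equals $1+O(|\delta|)$, uniformly. Bayes' rule and (7) give $|\mathbb E_{r,s}[e_i\mid\text{pool},x_i]|\le C|\delta|$. The gain is then at most $C\delta^2$. ∎

#### The score

**Lemma A.5 (Scores).** *There are bounded functions $G_1,G_2$ of the reported vector $z$ such that, for every firm $i$, the functions*
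$$g_l(r,s)=\mathbb E_{r,s}[G_l],\qquad \tilde g_l(r,s)=\mathbb E_{r,s}[G_l\,e_i^0],\qquad l=1,2,$$
*have the following properties, where $e_i^0$ is evaluated at the true signals.*

(a) $g_l^2+\tilde g_l^2\le C[\delta]$.

(b) *$g_1$ has bounded derivatives, and $\partial_rg_1(r,s)|_{r=s}=f(s)$.*

(c) $g_2\ge c[\delta]$.

*Proof.* *Construction of $G_1$.* Let $\varphi_z$ and $\varphi_1$ be the densities of $z$ and $s_i$. Since $f\varphi_1$ is odd and compactly supported,
$$\psi(s)=\tau\int_{-\infty}^sf(t)\varphi_1(t)\,dt$$
is smooth and compactly supported. Take a smooth compactly supported probability density $b$ on $\mathbb R$, and set
$$\Psi(z)=b(s_p)\Big[\sum_j\psi(s_j)\prod_{l\ne j}b(s_l)-(n-1)\Big(\int\psi\Big)\prod_lb(s_l)\Big].$$
For every $i$, integrating $\Psi$ over all variables except $s_i$ gives $\psi(s_i)$. Define
$$G_1=\frac{\mathcal D\Psi}{\varphi_z},\qquad \mathcal D=h_1\sum_{j<l}\partial_{s_j}\partial_{s_l}+h_2\sum_j\partial_{s_j}\partial_{s_p},$$
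where the sums run over firms and
$$h_1=\frac1{(n-1)\gamma\alpha_0},\qquad h_2=\frac{1-(n-1)h_1y}{y_p}.$$
The function $G_1$ is smooth and compactly supported.

Let $\bar e_i^0=\mathbb E[e_i^0\mid z]=Y-2\alpha_0s_i-\gamma\alpha_0\sum_{j\ne i}s_j$. For every smooth $\omega$, the choice of $h_1,h_2$ gives
$$\mathcal D[\omega(s_i)]=0,\qquad\mathcal D[\omega(s_i)\bar e_i^0]=0,\qquad\mathcal D[\omega(s_i)Y]=\omega'(s_i).$$
Integrating by parts, $\mathbb E[G_1J]=\int\Psi\,\mathcal DJ\,dz$ for every smooth $J(z)$. Since $\omega$ is arbitrary and the conditional expectations are continuous, we obtain for every $s$
$$g_1(s,s)=\tilde g_1(s,s)=0,\qquad\mathbb E_{s,s}[G_1Y]=-\frac{\psi'(s)}{\varphi_1(s)}=-\tau f(s).$$
Together with (S), this proves (a) for $l=1$ and the boundedness in (b).

The posterior of $\theta$ given $s$ is $\mathcal N(\rho s,\rho\tau)$, so $\partial_s\log\varphi(W\mid s)=(Y-\rho s)/\tau$. Because $g_1$ vanishes on the diagonal, at $r=s$ we have
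$$\partial_rg_1=-\partial_sg_1=-\tfrac1\tau\,\mathbb E_{s,s}[G_1(Y-\rho s)]=f(s).$$

*Construction of $G_2$.* Let $y_0=u/(nu+\tau)$ and $R=s_p-y_0\sum_js_j$. This is the error in predicting $s_p$ from the firms' signals. It is independent of those signals and has variance $\sigma^2>0$. Put
$$G_2=2^{-1/2}-\exp\big(-R^2/(2\sigma^2)\big).$$
A lie replaces $R$ by $R-y_0\delta$, so
$$g_2=2^{-1/2}\big[1-\exp\big(-y_0^2\delta^2/(4\sigma^2)\big)\big].$$
This proves (c) and the bound on $g_2$ in (a). The pair $(R,e_i^0)$ is centered Gaussian and independent of $s_i$, so $\tilde g_2$ is a bounded Lipschitz function of $\delta$ alone. It vanishes at $\delta=0$ because $G_2$ is even in $R$. This completes (a). ∎

For a constant $L>0$ to be chosen, the platform computes from the reports the bounded score
$$T=\sum_{k=2}^K\big[(1-2p)G_1(z^k)+LG_2(z^k)\big].$$
Let $\bar T$ be its expectation given firm $i$'s signal and report.

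#### The audit modes

In audit mode $m\in\{1,2\}$, the only message is the public level forecast
$$M=s_p^1+\sqrt m\,\xi .$$
The prescribed actions are $x_j^k=\alpha_0s_j^k$ in the contrasts and $x_j^1=b_ms_j^1+c_mM$ in the level, where
$$c_m=\frac{2\tau\alpha_0}{N(\tau_p+m+2\tau\alpha_0)},\qquad b_m=\alpha_0(1-Nc_m).$$
Let $\mathbb E_0$ denote expectation when $\xi$ is an independent standard normal variable. By the calculation in (6), with $\tau_p+m$ in place of $\tau_p$, the marginal profit $e_i^1$ is then uncorrelated with $(s_i^1,M)$ and hence independent of it.

Under $\mathbb E_0$, the expectation of $x_i^1$ given $s_i$ is $\ell_ms_i^1$, where
$$\ell_m=b_m+\rho c_m=\alpha_0+(\rho-N\alpha_0)c_m .$$
We have $c_1\ne c_2$, and $N\alpha_0=u/(u+2\tau/N)\ne\rho$ because $\gamma\ne0$. Hence $\ell_1\ne\ell_2$. Put $\omega_m=\gamma(n-1)c_m\sqrt m\,\mathbb E_0|\xi|\ne0$ and
$$t_1=\frac{N\ell_2\,T}{pA\,\omega_1(\ell_2-\ell_1)},\qquad t_2=-\frac{N\ell_1\,T}{pA\,\omega_2(\ell_2-\ell_1)} .$$
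Since $T$ is bounded, $|t_m|\le1/2$ for large $A$. In audit mode $m$, the platform draws $\xi$ from the standard normal density multiplied by $1+t_m\operatorname{sgn}\xi$.

**Lemma A.6 (Noise as a fine).** *Under the prescribed actions, the two audit modes contribute $-\bar T$ to firm $i$'s expected profit, plus a term that does not depend on its report. Departing from the prescribed actions in these modes gains at most $C_LA^{-2}\sum_{k\ge2}[\delta^k]$, where the constant $C_L$ may depend on $L$.*

*Proof.* Fix mode $m$ and let $\mu=c_m\sqrt m$. Let $q'$ and $e'$ be the values of $q_i^1$ and $e_i^1$ at $\xi=0$. Level profit is
$$\pi_i^1=q_i^1(q_i^1+e_i^1)=(q'+\mu\xi)\big(q'+e'-(N-1)\mu\xi\big).$$
The coefficient of $\xi$ is $\mu\,(e'-\gamma(n-1)q')$. Given $s_i$, the variable $e'$ has mean zero and $q'$ has mean $A/N+\ell_ms_i^1$. Therefore
$$\mathbb E_0[\pi_i^1\operatorname{sgn}\xi\mid s_i]=-\omega_m\big(A/N+\ell_ms_i^1\big).$$

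Given firm $i$'s signal and report, $t_m$ is independent of the level variables under $\mathbb E_0$. Write $\bar t_m$ for its conditional mean. Contrast profits do not involve $\xi$ or the report. The report thus affects expected profit in the audit modes only through
$$-p\sum_{m=1}^2\omega_m\Big(\frac AN+\ell_ms_i^1\Big)\bar t_m=-\bar T .$$
The terms in $s_i^1$ cancel by the choice of $t_1,t_2$.

For the second claim, Bayes' rule gives
$$\mathbb E[e_i\mid s_i,M]=\frac{\mathbb E_0[t_m\operatorname{sgn}(\xi)\,e_i\mid s_i,M]}{\mathbb E_0[1+t_m\operatorname{sgn}\xi\mid s_i,M]},$$
where we used $\mathbb E_0[e_i\mid s_i,M]=0$. The denominator is at least $1/2$.

The level coordinate of the numerator has absolute value at most $|\bar t_m|\,\mathbb E_0|e_i^1|$. In contrast $k$, the absolute value is at most $|\mathbb E[t_me_i^{0,k}\mid s_i]|$. Only the $k$th summand of $T$ contributes to this expectation, because coordinates are independent and $e_i^{0,k}$ has conditional mean zero. Both bounds are $1/A$ times fixed linear combinations of the functions in Lemma A.5(a), in absolute value. That lemma and (1) give the claim. ∎

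#### Verification of equilibrium

Consider any type of firm $i$ and any report. By Lemmas A.4–A.6, the prescribed actions yield expected profit
$$U_0(s_i)+\sum_{k=2}^K\big[(1-2p)(F-g_1)(r^k,s^k)-L\,g_2(r^k,s^k)\big],$$
where $U_0$ does not depend on the report.

The function $F-g_1$ is bounded, has bounded second derivatives, and has zero $r$-derivative on the diagonal. Taylor's theorem for $|\delta|\le1$ and boundedness for $|\delta|>1$ give
$$(F-g_1)(r,s)-(F-g_1)(s,s)\le C[\delta].$$
Now add the gains from changing actions in Lemmas A.4 and A.6. Relative to truthful reporting with the prescribed actions, any report followed by any action rule gains at most
$$\big(C-cL+C_LA^{-2}\big)\sum_{k=2}^K[\delta^k],$$
where $C$ and $c$ do not depend on $L$.

Choose $L=(C+2)/c$. Then take $A$ so large that $C_LA^{-2}\le1$ and $|t_m|\le1/2$. The gain is at most $-\sum_k[\delta^k]$. Thus the prescribed actions are optimal after a truthful report, and every false report is strictly worse. Abstaining is equivalent to reporting zero and ignoring the messages, so it is not profitable either. The strategies form an equilibrium.

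In this equilibrium, the outcome follows the chosen rules whenever the sharing mode is drawn and every contrast is pooled. This event has probability $(1-2p)(\mathbb E\chi)^{K-1}$, which tends to one as $p\to0$. Second moments in the sharing mode converge to those of the chosen rules by dominated convergence. Second moments in the audit modes are bounded uniformly in $p$ and $A$, because the density of $\xi$ is at most $3/2$ times the normal density. Choosing first $p$, then $L$, and then $A$ proves part 2.

Finally, apply part 2 to a finite $\varepsilon$-net of the compact set $\mathcal R+(K-1)\mathcal V$. Together with part 1, this gives Hausdorff convergence. ∎

### A.5 Proposition 5.1: Optimal surplus with unverifiable reports

The limit follows from (3) and Theorem 4.2. It remains to compute the two maxima.

For $\gamma=1$, summing $\mathbb E[x_ie_i]=0$ over firms gives $\mathbb E[XY]=\mathbb E[X\theta]=w_1+w_2$. Hence
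$$w_1+\frac{w_2}2=\mathbb E[XY]-\frac12\mathbb EX^2=\frac u2-\frac12\mathbb E(\theta-X)^2. \tag{8}$$

Write $\|\cdot\|$ for the $L^2$ norm. Since $w_1\ge w_2/n$, the Cauchy–Schwarz inequality gives $\|X\|\le n\|Y\|/(n+1)$. On this range, (8) is at most
$$\|X\|\|Y\|-\frac12\|X\|^2\le\frac{n(n+2)}{2(n+1)^2}\|Y\|^2 .$$
Equality throughout holds exactly when $x_i=Y/(n+1)$ for all $i$, and this rule is obedient. Since $\|Y\|^2=u-(1/u+n/\tau+1/\tau_p)^{-1}$, this gives $W_{\mathcal V}$. The maximizing rule has $\beta>0$ and $\mathcal R$ is compact, so $W_{\mathcal R}<W_{\mathcal V}$.

By (6), an obedient report-free rule has $\alpha=\alpha_0(1-(n+1)\kappa)$ and $0\le\kappa\le\bar\kappa$. For such a rule,
$$\mathbb E(\theta-X)^2=(1-n\alpha-n\kappa)^2u+n\alpha^2\tau+n^2\kappa^2\tau_p+\operatorname{Var}\Big(\sum_i\eta_i\Big).$$
For each such $\kappa$, obedience can be met with $\sum_i\eta_i=0$, because then $\mathbb E[\eta_i(H\eta)_i]=\operatorname{Var}\eta_i$ can take any nonnegative value. The last term can therefore be set to zero, and (8) gives the formula for $W_{\mathcal R}$. ∎
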